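# The Exact Loss of Dirac Delta Regression: Distribution-Free Guarantees with Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirac Delta Regression (DDR) estimates a conditional density by regressing kernel-smoothed outcomes on covariates. Strobl and Visweswaran bounded its integrated squared error by $o_p(1)+Ch^4$ for a fixed bandwidth $h$, a twice differentiable density and a bounded interval of outcomes. Their bound gives no rate in the sample size and does not cover tuning. We determine the loss itself when the regressor is kernel ridge regression, as in their implementation. The loss equals an explicit bias plus an explicit variance up to a factor $1\pm\epsilon$, simultaneously for all bandwidths and all ridge penalties in $[\lambda_0,1]$. Leave-one-out cross-validation matches the best pair up to a factor $1+\epsilon$, with no additive remainder. Both statements hold in finite samples for every covariate distribution and every square-integrable conditional density. For second order smoothing kernels, $\epsilon$ is of order $(n\lambda_0)^{-1/6}\log^2 n$, and no tuning rule can improve the exponent $1/6$.

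**Keywords:** Conditional Density Estimation, Kernel Ridge Regression, Cross-Validation, Oracle Inequality

## 1. The Problem

A randomized trial identifies the density of the outcome given the covariates within each treatment arm. An estimate of this density shows a patient the whole range of likely outcomes. *Dirac Delta Regression* (DDR) obtains one by replacing each outcome with a bump of width $h$ and regressing the bumps on the covariates (Strobl and Visweswaran, 2019). Its implementation uses kernel ridge regression (KRR) with a penalty $\lambda$, and it selects $(h,\lambda)$ by leave-one-out cross-validation.

The main theorem of Strobl and Visweswaran bounds the integrated squared error on a bounded interval by $o_p(1)+Ch^4$. It assumes a consistent regressor, a regression error with a stochastically bounded derivative in the outcome, and a density with two derivatives. It also holds $h$ fixed. The theorem therefore does not say how fast $h$ may shrink, how large the error is, or whether the cross-validated estimate is consistent.

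These questions are delicate because the bumps diverge as $h\to0$. Moreover, a small subgroup of patients may have a sharply peaked outcome density that accounts for most of the loss. Guarantees whose constants involve a bound on the density say little in that case.

> We give a formula for the loss of DDR with KRR on the whole real line, and we prove that cross-validation nearly minimizes this loss. The relative error in both results is uniform over all distributions for which the loss is finite. Its order is optimal up to a logarithmic factor.

Section 3 defines the estimator, and Section 4 states the results.

## 2. Related Work

Fan et al. (1996) first regressed smoothed outcomes on covariates, using local polynomials. Izbicki and Lee (2017) regressed basis functions instead and derived rates under smoothness conditions. Reisach et al. (2025) merged the regressions into a single one and bounded the excess risk at fixed $h$ by a term of order $1/(h^2\sqrt n)$. Germain (2026) obtained rates for a regularized kernel estimator under a source condition. That paper also discusses the ridge-weighted estimator studied here, and it reports a consistency result without a rate. Other estimators attain minimax rates over smoothness classes (Efromovich, 2007; Norets and Petterson, 2026). None of these results determines the loss of DDR at a given distribution.

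Least squares cross-validation goes back to Rudemo (1982) and Bowman (1984). Stone (1984) proved its asymptotic optimality for bounded unconditional densities, and Hall and Marron (1987) studied the limits of bandwidth selection for smooth ones. Finite-sample oracle inequalities followed, with remainders that depend on a bound for the density (Dalelane, 2005; Lerasle et al., 2015). Fan and Yim (2004) and Hall et al. (2004) carried the criterion over to conditional densities. The theory there is asymptotic and concerns local estimators of smooth densities.

Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) approximated the test error of ridge regression by a deterministic formula, and the latter authors also analyzed generalized cross-validation. Their bounds are multiplicative like ours and allow smaller penalties. They however require concentration properties of the features and noise that is independent of the covariates. The noise in DDR is a random function whose law depends on both the covariates and $h$.

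The present paper (1) determines the loss from above and below, (2) covers the joint selection of $h$ and $\lambda$, and (3) needs no smoothness, boundedness or design condition. Table 1 compares the guarantees.

| | Conditional density | Finite sample | Two-sided formula | Tuning | Distribution-free constant |
|---|:-:|:-:|:-:|:-:|:-:|
| Stone (1984) | | | ✓ | ✓ | |
| Hall et al. (2004) | ✓ | | ✓ | ✓ | |
| Lerasle et al. (2015) | | ✓ | ✓ | ✓ | |
| Strobl and Visweswaran (2019) | ✓ | | | | |
| Misiakiewicz and Saeed (2024) | | ✓ | ✓ | ✓ | |
| Reisach et al. (2025) | ✓ | ✓ | | | ✓ |
| Germain (2026) | ✓ | ✓ | | | |
| Theorem 1 | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Earlier guarantees and the present one.*

## 3. The Estimator

### 3.1 Setup

Fix a treatment arm, and let $(X_i,Y_i)_{i=1}^n$ be its i.i.d. covariates and real outcomes. The covariates lie in any measurable space and have law $P_X$. Let $f_x(z)=f(z|x)$ be the conditional density.

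We write $|\cdot|_2$ for the norm of $L^2(\mathbb R)$, and $\|u\|^2=\mathbb E|u_X|_2^2$ for the squared norm of $\mathbb L=L^2(P_X\otimes dz)$. The Fourier transform is $\mathcal Fu(\omega)=\int e^{i\omega z}u(z)\,dz$.

### 3.2 Dirac Delta Regression with Ridge Weights

Let $K$ be a smoothing kernel and $K_h=K(\cdot/h)/h$. Let $k$ be a positive semidefinite kernel on the covariates, with Gram matrix $\mathbf G$ and reproducing kernel Hilbert space $\mathcal H$. For $\theta=(h,\lambda)$, running KRR at each outcome value $z$ gives
$$
\widehat g_\theta(z|x)=\sum_{j=1}^n w_j(x)K_h(z-Y_j),\qquad w(x)=(\mathbf G+n\lambda I)^{-1}\big(k(x,X_j)\big)_{j\le n}.
$$
As in the original theorem, we analyze this estimate without discretization, renormalization or sharpening.

### 3.3 Loss Function & Cross-Validation

The loss is $L(\theta)=\|\widehat g_\theta-f\|^2$. Let $\widehat g^{-i}_\theta$ be the estimate computed without observation $i$ and with the same value of $n\lambda$. The leave-one-out criterion is
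$$
\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\Big[\int\widehat g_\theta^{-i}(z|X_i)^2\,dz-2\,\widehat g_\theta^{-i}(Y_i|X_i)\Big].
$$
The parameters range over $\Theta=(0,\infty)\times[\lambda_0,1]$, where $0<\lambda_0\le1$.

## 4. Theory

We place one condition on the density.

**Assumption 1.** $\|f\|<\infty$.

This cannot be weakened, since otherwise $L(\theta)=\infty$ for every $\theta$. The density may be discontinuous and unbounded, and $|f_x|_2$ may be unbounded in $x$. The next condition concerns the regression kernel.

**Assumption 2.** The kernel $k$ is measurable, $\mathcal H$ is separable, $k(x,x)\le\kappa$ for all $x$, and $\mathbb Ek(X_1,X_2)\ge1$.

The last inequality holds for every $P_X$ if $k$ contains an intercept, meaning that $k-1$ is positive semidefinite. The INK spline kernel of DDR on a bounded box is an example. The final condition says that $K$ has order $\ell$.

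**Assumption 3.** $K$ is even, continuous and integrable, and $\mathcal FK$ is continuously differentiable. For some $\ell\ge2$ and $c_K\ge1$, with $v(u)=\min(1,|u|^\ell)$,
$$
\frac{v(u)}{c_K}\le1-\mathcal FK(u)\le c_Kv(u),\qquad|\mathcal FK(u)|\le\frac{c_K}{1+u^2},\qquad|u(\mathcal FK)'(u)|\le\frac{c_Kv(u)}{1+u^2}.
$$

The Gaussian, biweight and tricube kernels qualify with $\ell=2$. For an integer $j\ge1$, the kernel with $\mathcal FK(u)=1-(1-e^{-u^2/2})^j$ qualifies with $\ell=2j$.

Let $\mathcal K$ be the integral operator of $k$ on $L^2(P_X)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $S_\lambda=\mathcal K(\mathcal K+\lambda)^{-1}$ act on the covariate, and let convolution act on the outcome. Define
$$
B(\theta)=\|f-S_\lambda(K_h*f)\|^2,\qquad N(\lambda)=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2,\qquad R(\theta)=B(\theta)+\frac{|K|_2^2\,N(\lambda)}{nh}.
$$
The accuracy of this formula is governed by
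$$
m=\frac{n\lambda_0}{\kappa},\qquad\tau=m^{-1/(2\ell+2)}.
$$

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $K$, such that for all $n\ge2$ and $\epsilon\in(0,1]$ the following hold with probability at least $1-C\tau\log^2(n)/\epsilon$:*

*(a) $(1-\epsilon)R(\theta)\le L(\theta)\le(1+\epsilon)R(\theta)$ for all $\theta\in\Theta$.*

*(b) $L(\theta)\le(1+\epsilon)L(\theta')$ for all $\theta,\theta'\in\Theta$ with $\mathrm{CV}(\theta)\le\mathrm{CV}(\theta')$.*

All proofs appear in the Appendix. By (b), a minimizer $\widehat\theta$ of CV over any subset $\Theta'\subseteq\Theta$ satisfies
$$
L(\widehat\theta)\le(1+\epsilon)\inf_{\theta\in\Theta'}L(\theta).
$$
The subset may be a grid or a continuum, and it may depend on the data. Since $C$ does not depend on $k$, the regression kernel may also vary with $n$ or be learned from an independent sample.

No bound on $f$ is needed for the following reason. Peaks of $f$ make the criterion noisy, but they also create bias in the outcome or in the covariate. The noise is therefore small relative to $R$ itself. Lemma 2 makes this precise and produces the exponent in $\tau$.

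Theorem 1 recovers the original bound with its best constant, and it answers the questions of Section 1.

**Corollary 1.** *Fix a distribution and kernels satisfying Assumptions 1–3, with $\mathcal H$ dense in $L^2(P_X)$. Let $\lambda_0=\kappa(\log n)^{4\ell+5}/n$, and let $\widehat\theta$ minimize CV over $[1/n,n]\times[\lambda_0,1]$.*

*(a) If $h$ is fixed and $\lambda_0\le\lambda_n\to0$, then $L(h,\lambda_n)\to\|f-K_h*f\|^2$ in probability. If $K$ is a density with variance $\sigma_K^2$ and $\|\partial_z^2f\|<\infty$, this limit is at most $\frac14\sigma_K^4\|\partial_z^2f\|^2h^4$, with asymptotic equality as $h\to0$.*

*(b) $L(\widehat\theta)\to0$ in probability.*

*(c) Suppose that $\mu_j=O(j^{-2\alpha/d})$ with $\alpha>d/2$, that $\int\|f(z|\cdot)\|_{\mathcal H}^2dz<\infty$, and that $\mathbb E\int|\omega|^{2\beta}|\mathcal Ff_X(\omega)|^2d\omega<\infty$ with $0<\beta\le\ell$. Then $L(\widehat\theta)=O_p(n^{-\gamma})$, where $\frac1\gamma=1+\frac1{2\beta}+\frac d{2\alpha}$.*

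The eigenvalue condition in (c) describes a Sobolev kernel of order $\alpha$ in $d$ dimensions. The exponent $\gamma$ is then the usual anisotropic minimax exponent; see Efromovich (2007) for $d=1$.

We finally show that $\tau$ is the correct order in both parts of Theorem 1. A single binary covariate suffices.

**Theorem 2.** *Let $K$ be the Gaussian kernel, let $X\in\{0,1\}$, and let $k(x,x')=2\cdot\mathbb 1\{x=x'\}$, so that $\kappa=2$ and $\tau=m^{-1/6}$. There are constants $c,m_0>0$ such that the following hold whenever $m_0\le m\le(n/2)^{3/5}$:*

*(a) Some distribution with $\|f\|<\infty$ has $\mathbb P\big(\sup_\Theta|L/R-1|\ge c\tau\big)\ge c$.*

*(b) For every data-driven choice $\widetilde\theta\in\Theta$, some distribution with $\|f\|<\infty$ has $\mathbb P\big(L(\widetilde\theta)\ge(1+c\tau)\inf_\Theta L\big)\ge c$.*

In this range, cross-validation therefore has the smallest possible worst-case relative regret up to the factor $\log^2n$. The hard distributions place a peaked density on a subgroup of about $m^{5/3}$ patients. If $m$ is held at a large constant, no rule is uniformly asymptotically optimal, however large the trial.

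## 5. Conclusion

We replaced the bound $o_p(1)+Ch^4$ by a finite-sample formula for the loss of DDR, and we showed that cross-validation nearly attains the minimum of that loss. The results need only a square-integrable density, and their accuracy has the optimal exponent.

Three limitations remain. The original theorem allows any consistent regressor, whereas ours treats KRR. We do not analyze the post-processing steps. Finally, we have not optimized the constant or the logarithms, so the bound is not numerically informative for small trials.

## 6. Appendix

### 6.1 Preliminaries

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$. We may assume that $m$ exceeds a large constant, since Theorem 1 is otherwise vacuous. Note that $n\ge m$, that $\kappa/\lambda\le n/m$ for $\lambda\ge\lambda_0$, and that $m^{-1/2}\le\tau^2$. Put
$$
a(\lambda)=\|f-S_\lambda f\|^2,\qquad b(h)=\mathbb E\int v(h\omega)^2|\mathcal Ff_X(\omega)|^2d\omega.
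$$
The *box* with corner $\theta=(h,\lambda)$ is $[h,2h]\times[\lambda,5\lambda/4]$.

**Lemma 1.** (The risk controls each source of error) *For $\theta\in\Theta$ we have $B(\theta)\asymp a(\lambda)+b(h)$ and $1/4\le N(\lambda)\le n/m$. In particular, $1/(nh)\lesssim N(\lambda)/(nh)\lesssim R(\theta)$. Moreover, $R\gtrsim R(\theta)$ on the box with corner $\theta$.*

*Proof.* Diagonalize $\mathcal K$ and take Fourier transforms. The bias then multiplies $f$ by $(1-\rho)+\rho(1-\mathcal FK(h\omega))$, where $\rho=\mu/(\mu+\lambda)\in[0,1)$. This multiplier is $\asymp(1-\rho)+v(h\omega)$, which gives the first claim.

Next, $\mu_1\ge\mathbb Ek(X_1,X_2)\ge1\ge\lambda$ gives $N\ge1/4$, and $N\le\sum_j\mu_j/\lambda\le\kappa/\lambda$. The last claim holds because $a$ and $b$ are nondecreasing and $N(5\lambda/4)\ge(4/5)^2N(\lambda)$. ∎

To obtain uniformity over a box, we prove moment bounds for a larger family of parameters. Fix a corner $\theta\in\Theta$, and write $R,N,a,b$ for the values there. Equip the Sobolev space $H^1(\mathbb R)$ with the norm $|u|_h^2=|u|_2^2+h^2|u'|_2^2$.

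**Definition 1.** (Neighbor) *A neighbor of $\theta$ is a pair $(J,\zeta)$, where $\zeta\in\mathbb C$ satisfies $|\zeta-\lambda|\le\lambda/2$, and $J\in H^1$ is real and even with*
$$
|\mathcal FJ(\omega)|\le\frac{2c_K}{1+h^2\omega^2},\qquad|1-\mathcal FJ(\omega)|\le2^{\ell+1}c_Kv(h\omega).
$$

We complexify all spaces. Norms are the usual ones, but pairings $\langle\cdot,\cdot\rangle$ are extended *bilinearly*, and $Q(u)=\langle u,u\rangle$. The Cauchy–Schwarz inequality still applies.

Fix a neighbor. Let $\phi(x)=k(x,\cdot)$, $\phi_i=\phi(X_i)$ and $\Sigma=\mathbb E\,\phi_1\otimes\phi_1$. The operator $S_\zeta$ has the symmetric integral kernel
$$
s(x,x')=\langle\phi(x),(\Sigma+\zeta)^{-1}\phi(x')\rangle.
$$
Write $s_{ij}=s(X_i,X_j)$ and $\sigma(x)=\mathbb E|s(x,X)|^2$. Since $|t+\zeta|\ge(t+\lambda)/2$ for $t\ge0$,
$$
|s|\le2n/m,\qquad\sigma(x)=\|\Sigma^{1/2}(\Sigma+\zeta)^{-1}\phi(x)\|_{\mathcal H}^2\le n/m,\qquad\mathbb E\sigma(X)\le4N.\tag{1}
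$$
Define
$$
Tu=S_\zeta(J*u),\quad g=Tf,\quad e=f-g,\quad\xi_j=J(\cdot-Y_j)-J*f_{X_j},\quad\mathcal E_i(u)=u(Y_i)-\langle u,f_{X_i}\rangle.
$$
Both $\xi_j$ and $\mathcal E_i$ are centered given the covariates. Definition 1, Lemma 1, Plancherel's identity and $|\mathcal Ff_x|\le1$ give
$$
|J*u|_h\lesssim|u|_2,\qquad|\xi_j|_h^2\lesssim1/h,\qquad\|f-S_\zeta f\|^2+\|e\|^2\lesssim R.\tag{2}
$$
For $u\in\mathbb L$, the Cauchy–Schwarz inequality with (1), and the bound $\|S_\zeta u\|\le\|u\|$, then give
$$
\sup_x|(Tu)_x|_h^2\lesssim\frac nm\|u\|^2,\qquad\mathbb E|(Tu)_X|_h^2\lesssim\|u\|^2.\tag{3}
$$

We use two standard variance bounds (Hoeffding, 1948).

* **(U1)** Let $U_{ij}$ depend on the covariates and on $Y_i,Y_j$. If integrating out either $Y_i$ or $Y_j$ gives zero, then $\mathbb E|\sum_{i\ne j}U_{ij}|^2\le2\sum_{i\ne j}\mathbb E|U_{ij}|^2$.
* **(U2)** Let $U_{ij}$ be a fixed function of observations $i$ and $j$, and let $U',U''$ be the conditional means of $U_{12}$ given each observation. Then $\operatorname{Var}\sum_{i\ne j}U_{ij}\lesssim n^3\,\mathbb E(|U'|^2+|U''|^2)+n^2\,\mathbb E|U_{12}|^2$.

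### 6.2 Proof of Theorem 1

The first lemma splits frequencies as in the inequality of Nash (1958), and it also splits $f$ in the covariate.

**Lemma 2.** (Small risk $\Rightarrow$ diffuse noise) *There is a function $q\le1/h$ with $\mathbb E[|\mathcal E_1(u)|^2\mid X_1=x]\le q(x)|u|_h^2$ for all $u\in H^1$. Moreover:*

*(i) $\mathbb E[\sigma(X)q(X)]\lesssim\tau^2nRN$.*

*(ii) $\mathbb E|\mathcal E_1((Tu)_{X_1})|^2\lesssim\tau^2nR\,\|u\|^2$ for all $u\in\mathbb L$.*

*(iii) $\mathbb E[\sigma(X)|f_X|_2^2]\lesssim\tau nR$.*

*Proof.* Let $E_h$ be the exponential density with mean $h$. We have
$$
u(y)=\int E_h(z-y)(u-hu')(z)\,dz,\qquad|u-hu'|_2=|u|_h.
$$
Jensen's inequality gives the first claim with $q(x)=\sup_z(E_h*f_x)(z)\le1/h$.

Put $F_\omega(x)=\mathcal Ff_x(\omega)$. Fourier inversion gives
$$
q(x)\le\int|F_\omega(x)|(1+h^2\omega^2)^{-1/2}d\omega.
$$
The range $|h\omega|\le\tau^2$ contributes at most $2\tau^2/h\lesssim\tau^2nR$. On the remaining range, write $F_\omega=S_\lambda F_\omega+(F_\omega-S_\lambda F_\omega)$. By Cauchy–Schwarz, the second part contributes $\lesssim h^{-1/2}|(f-S_\lambda f)_x|_2$.

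For the first part, let $F\in L^2(P_X)$ have coefficients $F^{(j)}$ in the eigenbasis of $\mathcal K$. Then
$$
|S_\lambda F(x)|^2\le\kappa\sum_j\frac{\mu_j|F^{(j)}|^2}{(\mu_j+\lambda)^2}\le\frac\kappa\lambda\,\|F\|_{L^2(P_X)}\|F-S_\lambda F\|_{L^2(P_X)}.
$$
Hence $\int v(h\omega)|S_\lambda F_\omega(x)|^2d\omega\lesssim(n/m)\sqrt{ab}\lesssim nR/m$. Also,
$$
\int_{|h\omega|>\tau^2}\frac{d\omega}{v(h\omega)(1+h^2\omega^2)}\lesssim\frac{\tau^{2-2\ell}}h=\frac{m\tau^4}h.
$$
By Cauchy–Schwarz, the first part contributes $\lesssim\tau^2\sqrt{nR/h}\lesssim\tau^2nR$. Thus
$$
q(x)\lesssim\tau^2nR+h^{-1/2}|(f-S_\lambda f)_x|_2.
$$
Now let $0\le t(x)\lesssim n/m$ and $\mathbb Et(X)\lesssim D$, where $D\ge1/4$. Then
$$
\mathbb E[t(X)q(X)]\lesssim\tau^2nRD+\sqrt{\frac ah\cdot\frac{nD}m}\lesssim\tau^2nRD+nR\sqrt{D/m}\lesssim\tau^2nRD.
$$
Taking $t=\sigma$ and $D=N$ proves (i). Taking $t(x)=|(Tu)_x|_h^2/\|u\|^2$ and $D=1$ proves (ii), by (3).

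For (iii), split the frequencies at $|h\omega|=\tau$ to get
$$
|f_x|_2^2\lesssim\frac\tau h+\tau^{-2\ell}\int v(h\omega)^2|F_\omega(x)|^2d\omega.
$$
By (1), the expectation in (iii) is $\lesssim\tau N/h+\tau^{-2\ell}nb/m\lesssim\tau nR$. ∎

We next replace the random ridge weights by $s_{ij}/n$. The combination of rank-one updates and exchangeability follows Mourtada and Rosasco (2022). Take $n'\in\{n,n+1\}$ i.i.d. observations and define
$$
A=\sum_{j\le n'}\phi_j\otimes\phi_j+n\zeta,\qquad A_i=A-\phi_i\otimes\phi_i,\qquad W_{ij}=\langle\phi_i,A_i^{-1}\phi_j\rangle.
$$
For $n'=n$, these are the leave-one-out weights. For $n'=n+1$, row $n+1$ holds the full-sample weights at an independent test point. Decompose the prediction as
$$
\sum_{j\ne i}W_{ij}J(\cdot-Y_j)=g_{X_i}+V_i+r_i,\qquad V_i=\frac1n\sum_{j\ne i}s_{ij}\xi_j.\tag{4}
$$

**Lemma 3.** (Ridge penalty $\Rightarrow$ small remainder) *We have $\mathbb E|r_i|_2^2\lesssim R/m$ and $\mathbb E|\frac1n\sum_i\mathcal E_i(r_i)|^2\lesssim R^2/m$.*

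*Proof.* We have $r_i=d_i+\sum_{j\ne i}\Delta_{ij}\xi_j$, where
$$
\Delta_{ij}=W_{ij}-s_{ij}/n,\qquad d_i=\sum_{j\ne i}W_{ij}\,J*f_{X_j}-g_{X_i}
$$
depend only on the covariates. Put $\alpha_i=\langle\phi_i,A_i^{-1}\phi_i\rangle$, so that $|\alpha_i|\le2/m$. For $\Gamma$ in $\mathcal H$,
$$
A_i^{-1}\phi_i=(1+\alpha_i)A^{-1}\phi_i,\qquad\sum_i|\langle\phi_i,A^{-1}\Gamma\rangle|^2\le\frac{\|\Gamma\|^2}{n\lambda}.\tag{5}
$$
The identity follows by applying $A$, and the inequality follows from $t/|t+n\zeta|^2\le1/(n\lambda)$. The inequality extends coordinatewise to $\Gamma\in\mathcal H\otimes H^1$, with the norm $|\cdot|_h$.

*The weights.* Let $u_j=(\Sigma+\zeta)^{-1}\phi_j$ and $\Gamma_j=\sum_{l\ne j}s_{lj}\phi_l-n\Sigma u_j$. Given $X_j$, the $n'-1$ summands are i.i.d. with mean $\Sigma u_j$ and second moment at most $\kappa\sigma(X_j)$. Hence $\mathbb E\|\Gamma_j\|^2\lesssim n\kappa N$.

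For $i\ne j$ we have $A_iu_j=\Gamma_j+(n+s_{jj})\phi_j-s_{ij}\phi_i$. Pairing with $A_i^{-1}\phi_i$ gives
$$
(n+s_{jj})W_{ij}=(1+\alpha_i)\big(s_{ij}-\langle\phi_i,A^{-1}\Gamma_j\rangle\big).
$$
Therefore $n|\Delta_{ij}|\lesssim|s_{ij}|/m+|\langle\phi_i,A^{-1}\Gamma_j\rangle|$. By (1) and (5),
$$
\mathbb E\sum_{i\ne j}|\Delta_{ij}|^2\lesssim N/m.\tag{6}
$$

*The conditional means.* Write $g_x=\langle\phi(x),G\rangle$ with $G=(\Sigma+\zeta)^{-1}\mathbb E[\phi_1\otimes J*f_{X_1}]$. The residuals $\rho_j=J*f_{X_j}-g_{X_j}$ satisfy $\mathbb E[\phi_j\otimes\rho_j]=\zeta G$, and $\mathbb E|\rho_j|_h^2\lesssim R$ by (2). Thus $\Gamma=\sum_j\phi_j\otimes\rho_j-n\zeta G$ has $\mathbb E\|\Gamma\|^2\lesssim n\kappa R$. Moreover,
$$
d_i=\langle\phi_i,A_i^{-1}(\Gamma-\phi_i\otimes\rho_i)\rangle=(1+\alpha_i)\langle\phi_i,A^{-1}\Gamma\rangle-\alpha_i\rho_i.
$$
Summing over $i$ and using (5) and exchangeability gives $\mathbb E|d_i|_h^2\lesssim R/m$.

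Now condition on the covariates. By (2), (6) and exchangeability, $\mathbb E|r_i|_2^2\lesssim R/m+N/(mnh)\lesssim R/m$. By (U1) and $q\le1/h$,
$$
\mathbb E\Big|\frac1n\sum_i\mathcal E_i(r_i)\Big|^2\lesssim\frac R{mnh}+\frac N{mn^2h^2}\lesssim\frac{R^2}m.\qquad∎
$$

Let $\widehat g$ and $\widehat g^{-i}$ be the estimates built from $(J,\zeta)$. Put $\gamma_i(u)=Q(u_{X_i})-2u_{X_i}(Y_i)$, and define
$$
L^\circ=Q(\widehat g-f),\qquad\mathrm{CV}^\circ=\frac1n\sum_i\gamma_i(\widehat g^{-i}),\qquad R^\circ=Q(e)+\frac{|J|_2^2\,\mathbb Es_{12}^2}n.
$$
When $(J,\zeta)=(K_{h'},\lambda')$ with $\lambda'$ real, these equal $L$, CV and $R$ at $(h',\lambda')$.

We center CV at an *anchor* $\theta_*\in\Theta$ with $R(\theta_*)\le R$. Let $T^*,g^*,e^*$ denote $T,g,e$ for the pair $(K_{h_*},\lambda_*)$, and put
$$
c_*=\frac1n\sum_i\gamma_i(g^*)-B(\theta_*).
$$

**Lemma 4.** (Diffuse noise + small remainder $\Rightarrow$ pointwise approximation) *Every neighbor satisfies $\mathbb E|L^\circ-R^\circ|\lesssim\tau R$ and $\mathbb E|\mathrm{CV}^\circ-R^\circ-c_*|\lesssim\tau R$.*

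*Proof.* Let $\chi_j\in\mathbb L$ be the function $(x,z)\mapsto s(x,X_j)\xi_j(z)$. These functions are i.i.d. and centered. Since $s$ is symmetric and $J$ is even, $\langle\chi_j,u\rangle=\mathcal E_j((Tu)_{X_j})$. Lemma 2(ii), (1) and (2) give
$$
\mathbb E\|\chi_1\|^2\lesssim nR,\quad\|\chi_1\|^2\lesssim\frac{n^2R}m,\quad\mathbb E|\langle\chi_1,e\rangle|^2\lesssim\tau^2nR^2,\quad\mathbb E|\langle\chi_1,\chi_2\rangle|^2\lesssim\tau^2n^2R^2.\tag{7}
$$
Put $\Omega=\mathbb EQ(\chi_1)/n$. Since $\mathbb E[|\xi_1|_2^2\mid X_1]=|J|_2^2-|J*f_{X_1}|_2^2$, Lemma 2(iii) gives
$$
|Q(e)+\Omega-R^\circ|\lesssim\tau R.\tag{8}
$$

*The loss.* Let $V=\frac1n\sum_j\chi_j$. Then
$$
Q(V-e)=Q(e)-2\langle V,e\rangle+\frac1{n^2}\sum_jQ(\chi_j)+\frac1{n^2}\sum_{j\ne l}\langle\chi_j,\chi_l\rangle.
$$
By (7) and (U1), the second and fourth terms have second moment $\lesssim\tau^2R^2$. The third has mean $\Omega$ and variance $\lesssim R^2/m$.

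Lemma 3 with $n'=n+1$ gives $\mathbb E\|\widehat g-g-V\|^2\lesssim R/m$. Since $\mathbb E\|V-e\|^2\lesssim R$, we obtain $\mathbb E|L^\circ-Q(V-e)|\lesssim R/\sqrt m$. Together with (8), this proves the first claim.

*The criterion.* By (4) with $n'=n$,
$$
\begin{aligned}
\mathrm{CV}^\circ={}&\frac1n\sum_i\gamma_i(g)+\frac1n\sum_i\big[Q(V_i)-2\langle e_{X_i},V_i\rangle-2\mathcal E_i(V_i)\big]\\
&+\frac1n\sum_i\big[Q(r_i)+2\langle r_i,V_i-e_{X_i}\rangle-2\mathcal E_i(r_i)\big].
\end{aligned}
$$
We have $\mathbb E|V_i|_2^2\lesssim N/(nh)\lesssim R$. By Lemma 3, the second line therefore has expected modulus $\lesssim R/\sqrt m$. Four terms remain.

1. The term $\frac1n\sum_i\mathcal E_i(V_i)$ equals $n^{-2}\sum_{i\ne j}s_{ij}\mathcal E_i(\xi_j)$. By (U1) and Lemma 2(i), its second moment is $\lesssim\mathbb E[\sigma q]/(n^2h)\lesssim\tau^2R^2$.

2. The term $\frac1n\sum_i\langle e_{X_i},V_i\rangle$ equals $n^{-2}\sum_{i\ne j}U_{ij}$ with $U_{ij}=s_{ij}\langle e_{X_i},\xi_j\rangle$, and it is centered. The conditional means of $U_{12}$ are $0$ and $\langle\chi_2,e\rangle$, and $\mathbb E|U_{12}|^2\lesssim nR/(mh)$. By (U2) and (7), the second moment is $\lesssim\tau^2R^2$.

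3. With $M_{jl}=\frac1n\sum_{i\ne j,l}s_{ij}s_{il}$, we have
$$
\frac1n\sum_iQ(V_i)=\frac1{n^3}\sum_{i\ne j}s_{ij}^2|\xi_j|_2^2+\frac1{n^2}\sum_{j\ne l}M_{jl}\langle\xi_j,\xi_l\rangle.
$$
The first sum has mean $(1-1/n)\Omega$, where $|\Omega|\lesssim R$. By (1), $\mathbb E\sigma^2\lesssim nN/m$ and $\mathbb E|s_{12}|^4\lesssim n^2N/m^2$. Hence (U2) bounds its variance by $O(N/(mn^2h^2))=O(R^2/m)$. For the second sum, compute the mean and variance of $M_{12}$ given observations 1 and 2. This gives
$$
\mathbb E|M_{12}\langle\xi_1,\xi_2\rangle|^2\lesssim\mathbb E|\langle\chi_1,\chi_2\rangle|^2+\frac{\mathbb E\sigma^2}{nh^2}\lesssim\tau^2n^2R^2.
$$
By (U1), the second sum has second moment $\lesssim\tau^2R^2$.

4. Since $\mathbb E\gamma_i(g)=Q(e)-\|f\|^2$, the quantity $\frac1n\sum_i\gamma_i(g)-Q(e)-c_*$ is the centered average of the i.i.d. variables
$$
\gamma_i(g)-\gamma_i(g^*)=-\langle(g-g^*)_{X_i},(e+e^*)_{X_i}\rangle-2\mathcal E_i((g-g^*)_{X_i}).
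$$
The operators $T$ and $T^*$ commute, a property also exploited by Goldenshluger and Lepski (2011). Hence
$$
g-g^*=Te^*-T^*e.
$$
Apply (3) and Lemma 2(ii) at both $\theta$ and $\theta_*$. Each variable then has second moment $\lesssim nR^2/m+\tau^2nR^2$, so the average has variance $\lesssim\tau^2R^2$.

These bounds and (8) prove the second claim. ∎

**Lemma 5.** (Pointwise approximation $\Rightarrow$ uniform approximation) *On the box with corner $\theta$, we have $\mathbb E\sup|L-R|\lesssim\tau R(\theta)$ and $\mathbb E\sup|\mathrm{CV}-R-c_*|\lesssim\tau R(\theta)$.*

*Proof.* Let $Z(J,\zeta)$ be either difference in Lemma 4. It is holomorphic for $\operatorname{Re}\zeta>0$. By Cauchy's formula, $|Z(J,\lambda')|$ is at most twice the average of $|Z(J,\zeta)|$ over the circle $|\zeta-\lambda|=\lambda/2$ whenever $|\lambda'-\lambda|\le\lambda/4$.

Moreover, $Z$ is a continuous polynomial of degree at most two in $J\in H^1$. Its derivative in a direction $\dot J$ is therefore $\frac12[Z(J+\dot J,\zeta)-Z(J-\dot J,\zeta)]$. By Assumption 3, the map $t\mapsto K_t$ is continuously differentiable in $H^1$. Hence
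$$
\sup_{h\le t\le2h}|Z(K_t,\zeta)|\le|Z(K_h,\zeta)|+\frac12\sum_\pm\int_h^{2h}|Z(K_t\pm t\partial_tK_t,\zeta)|\,\frac{dt}t.
$$
Every pair on the right is a neighbor of $\theta$, again by Assumption 3. Average over the circle, take expectations and apply Lemma 4. ∎

**Proof of Theorem 1.** Put $\Phi=\|f\|^2$, $h_-=n^{-6}/\Phi$ and $h_+=n^3/\Phi$. Since $\lambda_0\ge1/n$, we can cover $[h_-,h_+]\times[\lambda_0,1]$ by $O(\log^2n)$ boxes with corners in $\Theta$. Take the corner with the smallest $R$ as the anchor, and let $\delta=\epsilon/20$. Lemmas 1 and 5 and Markov's inequality show that
$$
|L-R|\le\delta R,\qquad|\mathrm{CV}-R-c_*|\le\delta R\tag{9}
$$
on all boxes, except with probability $O(\tau\log^2(n)/\epsilon)$.

We now extend (9) to the other bandwidths. By (5), $\sum_jw_j(x)^2\le1$, so $\sum_j|w_j(x)|\le\sqrt n$. The same bounds hold for each row of leave-one-out weights.

*Large bandwidths.* For $h\ge h_+$, we have $\|\widehat g_\theta\|^2+|\mathrm{CV}|\lesssim n/h\le\Phi/n^2$ and $\|S_\lambda(K_h*f)\|^2+N/(nh)\lesssim1/h$. Hence $L$, $R$ and $\mathrm{CV}+\Phi$ all equal $\Phi(1+O(1/n))$. Therefore (9) at $h_+$ extends to all $h\ge h_+$, with $\delta+O(1/n)$ in place of $\delta$. It also gives $|c_*|\lesssim\Phi$.

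*Small bandwidths.* The density of $Y_1-Y_2$ is at most $|\mathbb Ef_X|_2^2\le\Phi$. Except with probability $1/n$, all outcomes are therefore at least $n^{-3}/\Phi$ apart. Then $|Y_i-Y_j|/h\ge n^3$ for $i\ne j$ and $h\le h_-$.

The derivatives of $\mathcal FK$ and $(\mathcal FK)^2$ are integrable, so $|K(u)|+|K*K(u)|\lesssim1/|u|$. Expanding the squares and using $h\Phi\le n^{-6}$ gives
$$
hL=|K|_2^2\sum_j\int w_j^2\,dP_X+O(n^{-2}),\qquad h(\mathrm{CV}-c_*)=\frac{|K|_2^2}n\sum_{i\ne j}W_{ij}^2+O(n^{-2}),
$$
and $hR=|K|_2^2N/n+O(n^{-2})\gtrsim1/n$. The three leading terms do not depend on $h$. Therefore (9) at $h_-$ extends to all $h\le h_-$, again with $\delta+O(1/n)$.

Since $\tau\ge n^{-1/6}$, we may assume that the $O(1/n)$ terms are at most $\delta$; otherwise the theorem is vacuous. Thus (9) holds on all of $\Theta$ with $2\delta$, which proves (a). If $\mathrm{CV}(\theta)\le\mathrm{CV}(\theta')$, then $(1-2\delta)R(\theta)\le(1+2\delta)R(\theta')$. Hence
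$$
L(\theta)\le\Big(\frac{1+2\delta}{1-2\delta}\Big)^2L(\theta')\le(1+\epsilon)L(\theta').\qquad∎
$$

### 6.3 Proof of Corollary 1

Here $\tau\log^2n\to0$, so Theorem 1 holds with probability tending to one for some $\epsilon\to0$.

(a) Density of $\mathcal H$ gives $a(\lambda_n)\to0$, and $N(\lambda_n)/n\le1/m\to0$. Hence $R(h,\lambda_n)\to\|f-K_h*f\|^2$. The remaining claims follow from Plancherel's identity and dominated convergence, because $0\le1-\mathcal FK(u)\le\sigma_K^2u^2/2$ with asymptotic equality at zero.

(b) For each fixed $h$, we have $L(\widehat\theta)\le(1+o_p(1))L(h,\lambda_0)$. Apply (a) and let $h\to0$.

(c) Up to constants that depend on the distribution and the kernels, the hypotheses bound $R(h,\lambda)$ by $\lambda+h^{2\beta}+\lambda^{-d/(2\alpha)}/(nh)$. Take $\lambda=n^{-\gamma}$ and $h=n^{-\gamma/(2\beta)}$. This pair is a candidate for large $n$, because $\gamma<\min(1,2\beta)$. ∎

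### 6.4 Proof of Theorem 2

We build a risk with two separated minima and apply Le Cam's two-point method. Limits are taken as $m\to\infty$, uniformly over $n\ge2m^{5/3}$.

**Step 1: the distributions.** Let $\varphi=K$ be the standard normal density, $\eta=m^{-1/3}=\tau^2$, and $p=\mathbb P(X=1)=\eta^{-5}/n\le1/2$. Fix a density $f_0$ with $|f_0|_2^2\le1/n$. For a constant $\nu$ chosen below and bounded $t\ge0$, put
$$
f_1=\varphi+t\eta^2\psi,\qquad\psi(z)=\varphi(z)\sin(\nu z/\eta).
$$
Write $h=u\eta$ and $\lambda=w\lambda_0$ with $w\ge1$. A bar denotes division by $p\eta^4=1/(n\eta)$.

The operator $S_\lambda$ multiplies group 1 by $(1+w\eta^2)^{-1}$, and $N\to2$ for bounded $w$. The squared bias of group 0 is at most $1/n$. The transform of $\psi$ concentrates within $O(1)$ of $\pm\nu/\eta$, and $|\psi|_2^2\to c_1=|\varphi|_2^2/2$. Since $\varphi$ is even and $\psi$ is odd, $\bar R$ is affine in $t^2$. Locally uniformly in $(t,u,w)$, it converges to
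$$
\rho_t(u,w)=\Big|w\varphi-\frac{u^2}2\varphi''\Big|_2^2+\frac{2|\varphi|_2^2}u+c_1t^2\Psi(u)^2,\qquad\Psi(u)=1-e^{-\nu^2u^2/2}.
$$

**Step 2: two minima.** The first term equals $w^2|\varphi|_2^2+wu^2|\varphi'|_2^2+u^4|\varphi''|_2^2/4$. Thus every minimizer of $\rho_t$ has $w=1$. Also, $\rho_0(\cdot,1)$ is strictly convex, and its minimizer $u_0$ does not depend on $\nu$.

Let $u_1=u_0/2$, and suppose that $(u_1,1)$ minimizes $\rho_t$. Comparison with $(u_0,1)$ gives $t^2\gtrsim e^{\nu^2u_1^2/2}$. For large $\nu$, comparison with $(1/\nu,1)$ gives $t^2\lesssim\nu$. Fix $\nu$ so large that these bounds contradict each other. Then no $\rho_t$ has a minimizer with $u=u_1$.

The difference $\min_{u\le u_1}\rho_t-\min_{u\ge u_1}\rho_t$ is continuous in $t$, positive at zero and negative for large $t$. It therefore vanishes at some $t_0>0$. Choose compact rectangles $I_1\subset\{u<u_1\}$ and $I_2\subset\{u>u_1\}$ outside which $\rho_{t_0}$ exceeds its minimum by a fixed amount.

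We have $\min_{I_2}\Psi>\max_{I_1}\Psi$, so $\min_{I_1}\rho_t-\min_{I_2}\rho_t$ changes sign at $t_0$. By the intermediate value theorem, there are $t_m\to t_0$ for which $\min_{I_1}\bar R=\min_{I_2}\bar R$ exactly. Let $\mathbb P_0,\bar L_0,\bar R_0$ refer to $t=t_m$. Stochastic orders below refer to $\mathbb P_0$.

**Step 3: the loss.** On every fixed compact set of $(u,w)$, Lemma 5 gives
$$
\sup|\bar L_0-\bar R_0|=O_p(\tau).\tag{10}
$$
We check that $\bar L_0$ is large outside a large compact set.

With probability tending to one, group 0 has at least $n/4$ members. Since $K\ge0$ and $\lambda\le1$, its estimate then has squared norm $\gtrsim1/(nh)$. As $|f_0|_2^2\le1/n$, this gives $\bar L_0\gtrsim1/u$ for $u\le1$.

Group 1 has $n_1=\eta^{-5}(1+o_p(1))$ members. Its estimate is $\widehat g_1=\frac{n_1}{n_1+wm}\widehat f_h$, where $\widehat f_h$ is the ordinary kernel density estimate. At each frequency, the empirical characteristic function has conditional mean error at most $n_1^{-1/2}$. Since $\mathcal F\varphi$ and $\mathcal F\psi$ are bounded in $L^1$,
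$$
\sup_{h>0}|\langle\widehat f_h-K_h*f_1,y\rangle|=O_p(\eta^2\tau),\qquad y\in\{\varphi,\psi\}.\tag{11}
$$
Taking $y=\varphi$ gives $\langle f_1-\widehat g_1,\varphi\rangle\ge c\min\{1,\eta^2(u^2+w)\}-O_p(\eta^2\tau)$ uniformly. Hence $\bar L_0$ is also large when $u$ or $w$ is large.

With probability tending to one, $\bar L_0$ therefore exceeds its infimum by a fixed amount outside $I_1\cup I_2$.

**Step 4: two alternatives.** For a large constant $D$, let $\mathbb P_\pm,\bar L_\pm,\bar R_\pm$ refer to $t=t_m\pm D\tau$, with the losses evaluated on the same data. Since $|\bar L_\pm^{1/2}-\bar L_0^{1/2}|\le D\tau|\psi|_2$, the conclusion of Step 3 also holds for $\bar L_\pm$. Expand the square and use (11) with $y=\psi$. Uniformly on $I_1\cup I_2$,
$$
\bar L_\pm=\bar L_0\pm2Dc_1t_0\tau\,(\Psi+o_p(1)),\qquad\bar R_\pm=\bar R_0\pm2Dc_1t_0\tau\,(\Psi^2+o(1)).
$$
The bound (10) does not depend on $D$. We can therefore fix $D$ so that, for large $m$, the following hold together with $\mathbb P_0$-probability at least $1/2$:

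* $\bar L_+-\bar R_+\ge\tau$ at a fixed point of $I_1$, because $\Psi>\Psi^2$.
* $\bar L_+\ge\inf\bar L_++\tau$ outside $I_1$, and $\bar L_-\ge\inf\bar L_-+\tau$ outside $I_2$.
* Both infima are bounded by a constant.

Since $I_1$ and $I_2$ are disjoint, $\widetilde\theta$ then has relative regret at least $c\tau$ for one of the two signs. For some fixed sign, this happens with $\mathbb P_0$-probability at least $1/4$.

Finally, the perturbed densities are at least $\varphi/2$. The $\chi^2$-divergence of $\mathbb P_0$ from $\mathbb P_\pm$ for one observation is thus at most $2pD^2\tau^2\eta^4=2D^2/n$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies $\mathbb P_\pm(\mathcal A)\ge e^{-2D^2}\mathbb P_0(\mathcal A)^2$. This proves both (a) and (b). ∎
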